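# An exact and strongly regular follower of polynomial size for a linear bilevel program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The follower of a linear bilevel program (LBP) may have several optimal responses and several multipliers. It is shown that the follower can be replaced, without error and for all decisions of the leader at once, by a strongly convex quadratic program whose only constraints are nonnegativity bounds. An optimistic (or pessimistic) response, assumed to exist for some right-hand side, is a fixed linear image of the solution of this program. For real data, the number of variables is polynomial in the dimensions of the follower and in the logarithm of a condition number of its matrix. For rational data, the program is constructed in polynomial time, with a Hessian as close to the identity as desired. The new bilevel program and its KKT reformulation have the same local solutions as LBP in the leader's variables. The maps that admit such a rational representation of polynomial length are characterized.

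**Keywords:** Bilevel linear programming, degeneracy, strong regularity, parametric programming.

## 1 Introduction

The subject of this paper is the problem

$$
\begin{array}{lll}
\text{(LBP)} & \max_{x,y} & c_1^T x + c_2^T y \\
 & \text{s.t.} & x \geq 0,\ y \text{ solves } \max\{d^T y : A_2 y \leq a - A_1 x,\ y \geq 0\},
\end{array}
$$

with $c_1,x\in\mathbb R^{n_1}$, $c_2,d,y\in\mathbb R^{n_2}$, $a\in\mathbb R^m$ and matrices of matching sizes.

Campêlo and Scheimberg [1] study its local solutions through equilibrium points, which are the local solutions of the KKT reformulation. A feasible point solves LBP locally only if it is an equilibrium point together with *every* vertex of the follower's multiplier set. Their simplex algorithm can stop without a conclusion at a degenerate vertex. Dempe and Dutta [3] show that the same gap between a bilevel program and its KKT reformulation occurs for convex followers.

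The gap disappears when the follower is strongly regular [18], so that its solution and multiplier are unique and Lipschitz in $x$. This is also the hypothesis of the implicit programming approach [16]. A linear follower satisfies it only in trivial cases: if its multiplier is unique for every feasible $x$, then that multiplier is constant.

The known remedies are partial or approximate. A small quadratic term selects an exact response [15], but does not make the multiplier unique. Regularizing the dual as well gives a strongly convex program with nonnegativity bounds, which solves the linear program only in the limit [6]. Random perturbations give regularity properties for almost every $x$ [11]. Every continuous piecewise affine map is a linear image of the solution of a parametric program [8], but the size of that construction depends on the number of pieces, which can be exponential here.

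In this work, we show that strong regularity can be obtained exactly, for every $x$, at a polynomial cost. Assume that an optimistic response exists for some right-hand side. We construct a positive definite matrix $Q$ and matrices $P,C$ such that, whenever the follower is feasible,

$$
y=C\xi,\qquad \xi=\arg\min\{\tfrac12\xi^TQ\xi-\xi^TP(a-A_1x):\xi\ge0\}
$$

is an optimistic response to $x$. The pessimistic case is treated in the same way.

- For arbitrary real data, the order of $Q$ is polynomial in $m+n_2$ and $\log\kappa$, where $\kappa$ is a condition number that depends only on $A_2$ (Theorem 10).
- For rational data, $Q,P,C$ are found in polynomial time, with $Q$ as close to the identity as desired. This also holds for strictly convex quadratic followers, with no regularity assumption on their linear constraints (Corollary 16).
- A family of maps has rational representations of this form and of polynomial length if, and only if, its maps are positively homogeneous and piecewise linear with short rational pieces, and have Boolean circuits of polynomial size (Corollary 15).

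The closest result we know is [21]. It turns efficient optimization over polytopes, such as the matching polytope, into $(\max,+,-)$ circuits of polynomial size, settling questions raised in [9]. Section 4 also simulates Boolean computation by exact piecewise linear operations, and we claim no priority for that part of the argument. Circuits of this kind cannot give our results. For some linear followers they need exponential length, even with rational weights (Property 17).

Several other ingredients are borrowed. Section 3 adapts the proximity argument of Tardos [19], iterative refinement [7] and the fixed point form of a linear system used by Krawczyk [13]. Section 4 uses the decomposition of Frank and Tardos [5]. Unreliable comparisons are repaired by a median, as in [4].

Section 2 collects the tools. Section 3 deals with real data and local solutions. Section 4 gives the polynomial algorithm, the characterization and an example. Section 5 discusses limitations.

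## 2 Basic Results

### 2.1 Preliminaries

We write $\|\cdot\|$ for the infinity norm of a vector and the induced norm of a matrix, and $\|\cdot\|_2$ for the Euclidean ones. The positive part $t_+=\max\{t,0\}$ is taken componentwise, and $I_i$ is column $i$ of the identity matrix.

**Definition 1** *A* **regular representation** *of order $k$ of a map $F:\mathbb R^m\to\mathbb R^r$ is a triple $(Q,P,C)$, with $Q$ symmetric positive definite of order $k$, such that $F(b)=C\xi(b)$ for all $b$, where*

$$
\xi(b)=\arg\min\{\tfrac12\xi^TQ\xi-\xi^TPb:\xi\ge0\}. \tag{1}
$$

Problem (1) is strongly convex and its constraint gradients are linearly independent. So it is strongly regular for every $b$. Its solution $\xi(b)$ and its multiplier $Q\xi(b)-Pb$ are unique and Lipschitz in $b$.

The follower depends on $x$ only through $b=a-A_1x$. Fix $\sigma=1$ for the optimistic case or $\sigma=-1$ for the pessimistic one. A *response* to $b$ is a solution of $\max\{d^Ty:A_2y\le b,\ y\ge0\}$ that maximizes $\sigma c_2^Ty$ among all solutions. Our only assumption on LBP is:

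[$\mathcal E$] There is a response to some $b$.

For $\sigma=1$, it holds whenever LBP has a local solution.

Let $V=[A_2\ \ I\ \ {-I}]$, which has $n=n_2+2m$ columns, and write $z=(y,w,w')$ accordingly. For a basis $B$ of $V$, let $z^B(b)\in\mathbb R^n$ be the basic solution of $Vz=b$. The condition number is

$$
\kappa=\max\{\|V\|,\ \max_B\|V_B^{-1}\|\}\ \ge 2 .
$$

The polyhedron $\{z\ge0:Vz=b\}$ is nonempty for every $b$. On it, we minimize lexicographically the linear functions

$$
\textstyle\sum_i w'_i,\quad -d^Ty,\quad -\sigma c_2^Ty,\quad z_1,\ \dots,\ z_n. \tag{2}
$$

**Lemma 2** *Under [$\mathcal E$], the lexicographic minimizer $\zeta(b)$ exists and is unique for every $b$. There are $\omega\in\mathbb R^n$ and a family $\mathcal B$ of bases such that:* **(1)** *For $B\in\mathcal B$, the reduced costs of $\omega$ are positive outside $B$.* **(2)** *The cones $\{b:z^B(b)\ge0\}$, $B\in\mathcal B$, cover $\mathbb R^m$, and $\zeta=z^B$ on each of them.* **(3)** *$\zeta$ is Lipschitz with constant $\kappa$.* **(4)** *If the follower is feasible at $b$, then the first block $y(b)$ of $\zeta(b)$ is a response to $b$.*

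*Proof:* Combine the functions in (2) with weights $1,\delta,\delta^2,\dots$ to get $\omega^Tz$. Up to scaling, $V$ has finitely many circuits, that is, kernel vectors of minimal support. For small $\delta>0$, the sign of $\omega^Th$ on each circuit $h$ is its lexicographic sign, which is nonzero.

By [$\mathcal E$], every $h_y\ge0$ with $A_2h_y\le0$ satisfies $d^Th_y\le0$, and also $\sigma c_2^Th_y\le0$ if $d^Th_y=0$. Hence nonnegative circuits are lexicographically positive. So $\min\{\omega^Tz:Vz=b,\ z\ge0\}$ is bounded and has an optimal basis for every $b$.

Let $\mathcal B$ be the family of dual feasible bases. Reduced costs are values of $\omega$ on fundamental circuits, so (1) holds. If $B\in\mathcal B$ and $z^B(b)\ge0$, any other feasible point is $z^B(b)$ plus a nonzero nonnegative combination of these circuits. It is therefore lexicographically larger, which proves (2).

Assertion (3) follows from (2), as $\zeta$ is continuous and its linear pieces have norm at most $\kappa$. If the follower is feasible, then $w'=0$ at $\zeta(b)$, which gives (4). ■

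### 2.2 Networks

Let $M$ be a square matrix with $M+M^T$ positive definite. For every $t$, the linear complementarity problem

$$
e\ge0,\qquad Me-t\ge0,\qquad e^T(Me-t)=0
$$

has exactly one solution $e$ [2]. We call its computation a *step*, whose size is the order of $M$. If $M=I-W$, the problem reads $e=(We+t)_+$. In particular, $M=1$ gives $e=t_+$, which we call a *plain* step.

A *network* is a finite sequence of steps in which each $t$ is a fixed linear function of the input and of earlier results. Its output is a fixed linear function of the input and of all results. Its size is the sum of the sizes of its steps.

Maxima and minima are obtained by plain steps. Any intermediate linear quantity $t$ can be kept as $t_+-(-t)_+$, so nested linear expressions never have to be expanded. A network maps the zero input to zero.

The next lemma merges a network into one problem (1), by means of a classical type of merit function [2].

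**Lemma 3** *A map computed by a network of size $k$ with input in $\mathbb R^m$ has a regular representation of order $2k+4m$. Suppose also that the network and $\varepsilon\in(0,1)$ are rational, and that $\|M-I\|_2\le\varepsilon/8$ in every step. Then a rational representation with $\|Q-I\|_2\le\varepsilon$ can be found in polynomial time.*

*Proof:* After adding the $2m$ steps $(\pm b_j)_+$, the output depends on the results only. Multiply the vectors $t$ and $e$ of step $i$ by $\rho^i$, where $0<\rho<1$.

Together, the steps form one complementarity problem with matrix $\bar M=D+L$ and vector $P_0b$. Here $D$ is block diagonal and contains the matrices of the steps, while $L$ is strictly block lower triangular. Block $(i,j)$ of $L$ carries the factor $\rho^{i-j}$. For small $\rho$, there is thus $\lambda>0$ with $e^T\bar Me\ge\lambda\|e\|_2^2$ for all $e$. Define

$$
\Phi(e,v)=\tfrac12\|\bar Me-v-P_0b\|_2^2+\lambda e^Tv .
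$$

On $\{(e,v)\ge0\}$ this function is nonnegative. It vanishes when $e$ is the result of the network and $v=\bar Me-P_0b$. Its Hessian $Q$ does not depend on $b$, and has the quadratic form

$$
\|\bar Me-v\|_2^2+2\lambda e^Tv=\|\bar Me-v-\lambda e\|_2^2+\lambda\,(2e^T\bar Me-\lambda\|e\|_2^2).
$$

This is at least $\|\bar Me-v-\lambda e\|_2^2+\lambda^2\|e\|_2^2$, so $Q$ is positive definite. Hence the zero of $\Phi$ is its only minimizer. Up to a term independent of $\xi=(e,v)$, $\Phi$ has the form (1).

For the second assertion, take for $\rho$ a power of $1/2$ of polynomial length such that $\|L\|_2\le\varepsilon/8$. Then $W=I-\bar M$ satisfies $\|W\|_2\le\varepsilon/4$. Using $\lambda=1$ in $\Phi$, we get

$$
Q=\begin{bmatrix}(I-W)^T(I-W)&W^T\\ W&I\end{bmatrix},\qquad \|Q-I\|_2\le3\|W\|_2+\|W\|_2^2\le\varepsilon .
$$

So $Q$ is again positive definite. ■

Let $\tau\ge0$ be a quantity computed by a network. A bit $\beta\in\{0,1\}$ is *stored at scale* $\tau$ if $\beta\tau$ has been computed. A dyadic number is stored through the binary digits of its positive and negative parts, in a fixed format.

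**Property 4** *The following can be done by plain steps:* **(1)** *Evaluating a Boolean circuit on bits stored at scale $\tau$, with a constant number of steps per gate.* **(2)** *Moving a stored bit to a computed scale $\tau'\in[0,\tau]$, or to a constant multiple of $\tau$.* **(3)** *Multiplying a quantity $t$ with $|t|\le\tau$ by a number stored at scale $\tau$, with a constant number of steps per digit.*

*Proof:* Conjunction and negation are $\min\{\beta\tau,\beta'\tau\}$ and $\tau-\beta\tau$. For (2), use $\beta\tau'=\min\{\beta\tau,\tau'\}$ or multiply by the constant. For (3), apply to each digit the identity

$$
\beta t=(t+\beta\tau)_+-(t-\beta\tau)_+-\beta\tau,\qquad |t|\le\tau. \tag{3}
$$

■

Bits are produced by the *comparison* $\psi_\theta(t,\tau)=\min\{\tau,(t/\theta-\tau)_+\}$, where $\theta>0$ is a constant. It equals $0$ if $t\le\theta\tau$, and it equals $\tau$ if $t\ge2\theta\tau$. In between, it does not store a bit.

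Plain steps cannot solve equations whose coefficients are stored. This requires a step with feedback.

**Lemma 5** *Let $0<\eta<1$, and let $\alpha_j,h_j$, $1\le j\le k$, be fixed vectors with $|h_j^T\alpha_l|\le\eta/(2k)$ for all $j,l$. Let a vector $t$ be computed and bits $\beta_j$ be stored at scale $\tau$. One step of size $2k$, with $\|M-I\|_2\le\eta$, returns the vector $u$ whenever*

$$
u=t+\sum_j\beta_j\alpha_jh_j^Tu\qquad\text{and}\qquad |h_j^Tu|\le\tau\ \text{ for all } j. \tag{4}
$$

*Proof:* Consider the equations

$$
e_j^\pm=(h_j^T\hat u\pm\beta_j\tau)_+,\qquad \hat u=t+\sum_l\alpha_l(e_l^+-e_l^--\beta_l\tau).
$$

Eliminating $\hat u$ gives $e=(We+t')_+$, where $t'$ is linear in computed quantities and $W$ has entries $\pm h_j^T\alpha_l$. Thus $\|W\|_2\le\eta$, and this is a step. If $u$ satisfies (4), then (3) shows that the equations have a solution with $\hat u=u$. That solution is unique. ■

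We now show how to avoid the range in which comparisons fail. Let $\mathcal H\subset\mathbb R^m$ be finite. Let $\Gamma\ge1$ bound the sum of the absolute values of the coefficients whenever a member of $\mathcal H$ is written as a combination of linearly independent members. If $\mathcal H$ consists of integer vectors of norm at most $H$, Cramer's rule allows $\Gamma=m\cdot m!\,H^m$.

**Lemma 6** *For every $b\in\mathbb R^m$, the nonzero values $|h^Tb|$, $h\in\mathcal H$, lie in at most $m$ intervals of the form $[\mu,\Gamma\mu]$.*

*Proof:* Choose $h_1,h_2,\dots$ in $\mathcal H$ so that $h_k$ minimizes $|h^Tb|$ among the members outside the span of $h_1,\dots,h_{k-1}$. This gives at most $m$ values $\mu_k=|h_k^Tb|$, in nondecreasing order. Given $h$ with $h^Tb\ne0$, let $k$ be the least index such that $h$ is in the span of $h_1,\dots,h_k$. Then $\mu_k\le|h^Tb|\le\Gamma\mu_k$. ■

Given $\Lambda\ge1$, we say that $\theta>0$ is *critical* for $b$ if $|h^Tb|/|h'^Tb|\in[\theta/\Lambda,\Lambda\theta]$ for some $h,h'\in\mathcal H$ with $h'^Tb\ne0$.

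**Lemma 7** *Let $\Theta=2\Lambda^2\Gamma^2$. Suppose that, for each $\theta\in\{\Theta^{-1},\dots,\Theta^{-(2m^2+1)}\}$, a network returns $F(b)$ at every $b$ for which $\theta$ is not critical. Then the componentwise median of these networks returns $F(b)$ at every $b$.*

*Proof:* By Lemma 6, the nonzero ratios lie in at most $m^2$ intervals $[\nu,\Gamma^2\nu]$. If one interval meets the ranges of two values $\theta>\theta'$, then $\theta/\theta'\le\Lambda^2\Gamma^2<\Theta$, which is impossible. So at most $m^2$ of the values are critical, and a majority of the networks return $F(b)$. ■

The median is obtained by sorting with maxima and minima, using $O(m^4)$ plain steps per component.

## 3 A regular follower for real data

In this section [$\mathcal E$] holds and the data are arbitrary real numbers. The idea is to find a better basis by an approximate calculation, and then to pivot to it exactly. We treat these two tasks in turn.

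**Lemma 8** *There is a constant $C_1$, depending only on $V$ and $\omega$, with the following property. If $\mu,\tau>0$ and $\|r\|\le4\kappa^3\tau$, then*

$$
\tilde z=\arg\min\{\tfrac12\|Vz-r\|_2^2+\mu\tau\,\omega^Tz+\tfrac12\mu^2\|z\|_2^2:z\ge0\} \tag{5}
$$

*satisfies $\|\tilde z-\zeta(r)\|\le C_1\mu\tau$.*

*Proof:* By homogeneity, let $\tau=1$. Take $B\in\mathcal B$ with $\zeta(r)=z^B(r)$. Let $\pi$ be its dual solution and $s=\omega-V^T\pi$ its vector of reduced costs. With $\rho=V\tilde z-r$, we have $\omega^T(\tilde z-\zeta(r))=s^T\tilde z+\pi^T\rho$. Comparing the objective values of $\tilde z$ and $\zeta(r)$ in (5) gives

$$
\tfrac12\|\rho+\mu\pi\|_2^2+\mu\,s^T\tilde z\le\tfrac12\mu^2\left(\|\zeta(r)\|_2^2+\|\pi\|_2^2\right).
$$

By Lemma 2(1), both $\rho$ and the nonbasic entries of $\tilde z$ are $O(\mu)$. Since $V(\tilde z-\zeta(r))=\rho$, so are the basic entries of $\tilde z-\zeta(r)$. The constants are uniform, because $\mathcal B$ is finite and $r$ is bounded. ■

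For fixed $\mu$, problem (5) is a single step, with $M=V^TV+\mu^2I$ and $t=V^Tr-\mu\tau\omega$.

**Lemma 9** *There is a network, of size polynomial in $n$ and $\log\kappa$, that returns $z^B(r)$ whenever the indicator vector of a basis $B$ is stored at scale $\tau$ and $\|r\|\le\tau/\kappa$.*

*Proof:* Let $s$ be the least positive integer with $2^s\ge48n^3(2s+1)\kappa$, so that $s=O(\log(n\kappa))$. Round the entries of $V$ to multiples of $2^{-s}$, obtaining $\tilde V$, and let $E=V-\tilde V$. Then $\|E\|\le n2^{-s}\le1/(2\kappa)$. Hence $\tilde V_B$ is nonsingular and $\|\tilde V_B^{-1}\|\le2\kappa$.

A Boolean circuit of size polynomial in $n$ and $s$ computes two dyadic matrices from $B$.

- $Y\in\mathbb R^{n\times m}$ has zero rows outside $B$. Its remaining rows form $\tilde V_B^{-1}$ rounded to multiples of $2^{-s}$, which we call $Y_B$. Its entries have absolute value at most $3\kappa$.
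- $T\in\mathbb R^{n\times n}$ vanishes outside $B\times B$, where it equals $I-Y_B\tilde V_B=(\tilde V_B^{-1}-Y_B)\tilde V_B$. Its entries are multiples of $2^{-2s}$, of absolute value at most $2n\kappa2^{-s}$.

By Property 4, we can store both matrices and compute $Yr$. The vector $u=z^B(r)$ satisfies $\|u\|\le\tau$ and

$$
u=Yr+(T-YE)u .
$$

Indeed, both sides vanish outside $B$, and on $B$ we have $Y_Br=Y_B\tilde V_Bu_B+Y_BEu$.

We store only the digits allowed by the above bounds. There are at most $k=4n^2(2s+1)$ of them, which we denote by $\beta_j$. Then $T-YE=\sum_j\beta_j\alpha_jh_j^T$, with vectors that do not depend on $B$:

- A digit of signed weight $\gamma$ in $T_{il}$ has $\alpha_j=\gamma I_i$ and $h_j=I_l$.
- A digit of signed weight $\gamma$ in $Y_{il}$ has $\alpha_j=-\gamma n2^{-s}I_i$, and $h_j^T$ is $2^s/n$ times row $l$ of $E$.

In both cases $\|h_j\|_1\le1$ and $\|\alpha_j\|\le3n\kappa2^{-s}\le1/(4k)$. Lemma 5 with $\eta=1/2$ returns $u$. ■

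**Theorem 10** *Under [$\mathcal E$], the response map $y(\cdot)$ has a regular representation whose order is bounded by a polynomial in $m+n_2$ and $\log\kappa$.*

*Proof:* Let $\mathcal H$ be the set of rows of the matrices $V_B^{-1}$, $B\in\mathcal B$. Choose $g$ orthogonal to no member of $\mathcal H$. After scaling, $\|g\|\le1$ and $c_0\le|h^Tg|\le1$ for all $h\in\mathcal H$ and some $c_0>0$. Let $\Lambda=2/c_0$, and fix one of the values $\theta$ of Lemma 7. Note that $\theta<1/\Gamma$.

The network for $\theta$ starts with $z=z^B(b)$ for a fixed $B\in\mathcal B$, and repeats the following round $m$ times.

1. Compute $\tau=\|(-z)_+\|$, the vector $\bar z$ with $\bar z_j=\min\{z_j,3\kappa^2\tau\}$, and $r=V\bar z+\theta\tau g$.
2. Compute $\tilde z$ by (5), with a constant $\mu$ such that $C_1\mu\le c_0\theta/6$.
3. Compute $\psi_{c_0\theta/6}(\tilde z_j,\tau)$ for every $j$. Read these values as the indicator of a basis $B'$, and move it to scale $3\kappa^4\tau$.
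4. Compute $z^{B'}(V\bar z)$ by Lemma 9, and replace $z$ by $z'=z^{B'}(V\bar z)+z-\bar z$.

Suppose that $\theta$ is not critical for $b$, and that a round starts with $z=z^B(b)$ for some $B\in\mathcal B$. If $\tau=0$, then $z\ge0$ and $\bar z=0$. All other quantities in the round vanish, so $z'=z$.

Let now $\tau>0$, and take $B'\in\mathcal B$ with $\zeta(r)=z^{B'}(r)$. We show that the round finds $B'$ and returns $z^{B'}(b)$.

The vector $\bar z_+$ is nonnegative and supported on $B$, so it equals $\zeta(V\bar z_+)$. By Lemma 2(3),

$$
\|\zeta(r)-\bar z_+\|\le\kappa(\kappa\tau+\tau)\le2\kappa^2\tau .
$$

Call $j$ *truncated* if $\bar z_j<z_j$. For such an index, $\zeta_j(r)\ge\kappa^2\tau$, so $j\in B'$. Thus $z-\bar z$ is supported on $B'$, and

$$
z^{B'}(b)=z^{B'}(V\bar z)+z-\bar z. \tag{6}
$$

If $j\in B'$ is not truncated, (6) gives $\zeta_j(r)=z_j^{B'}(b)+\theta\tau z_j^{B'}(g)$. The second term has absolute value in $[c_0\theta\tau,\theta\tau]$. Both $\tau$ and $|z^{B'}_j(b)|$ have the form $|h^Tb|$ with $h\in\mathcal H$. As $\theta$ is not critical, the first term has absolute value below $c_0\theta\tau/2$ or above $2\theta\tau$. Since $\zeta(r)\ge0$, we conclude that

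$$
\zeta_j(r)\ge c_0\theta\tau/2\qquad\text{for every }j\in B'.
$$

We have $\|V\bar z\|\le3\kappa^3\tau$ and $\|r\|\le4\kappa^3\tau$. Lemma 8 therefore gives $\tilde z_j\ge c_0\theta\tau/3$ on $B'$, and $\tilde z_j\le c_0\theta\tau/6$ outside $B'$. So item 3 stores the indicator of $B'$, Lemma 9 applies, and $z'=z^{B'}(b)$ by (6). Moreover,

$$
z'\ge z^{B'}(V\bar z)=\zeta(r)-\theta\tau z^{B'}(g).
$$

Hence the next value of $\tau$ is at most $\theta\tau<\tau/\Gamma$.

The successive nonzero values of $\tau$ thus lie in different intervals of Lemma 6, and there are at most $m$ of them. After $m$ rounds, $z$ is the nonnegative basic solution of a basis in $\mathcal B$, that is, $z=\zeta(b)$.

Each round has size polynomial in $n$ and $\log\kappa$. The constants $c_0,\Gamma,\theta,\mu$ affect only the coefficients. Lemmas 7 and 3 complete the proof. ■

Let $(Q,P,C)$ be any regular representation of $y(\cdot)$. We define the regular bilevel program

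$$
\begin{array}{lll}
\text{(RBP)} & \max_{x,\xi} & c_1^T x + c_2^T C\xi \\
 & \text{s.t.} & x \geq 0,\quad A_1x+A_2C\xi\le a,\\
 & & \xi \text{ solves (1) with } b=a-A_1x .
\end{array}
$$

Its new linear constraints belong to the leader. They only express that the original follower is feasible. We write $X$ for the set of $x\ge0$ with this property, and $\phi(x)=c_1^Tx+c_2^Ty(a-A_1x)$. For $\sigma=-1$, maximizing $\phi$ on $X$ is the pessimistic version of LBP.

**Corollary 11** *Under [$\mathcal E$], the following are equivalent for $\bar x\in X$:* **(1)** *$\bar x$ is a local maximizer of $\phi$ on $X$.* **(2)** *$\bar x$ is part of a local solution of RBP.* **(3)** *$\bar x$ is part of a local solution of the KKT reformulation of RBP. If $\sigma=1$, they are also equivalent to:* **(4)** *$\bar x$ is part of a local solution of LBP. The same holds for global solutions.*

*Proof:* The feasible sets in (2) and (3) are graphs of continuous maps over $X$, on which the objective equals $\phi$. So (1)–(3) are equivalent.

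Let $\sigma=1$. Every feasible point $(x,y)$ of LBP has value at most $\phi(x)$, with equality for responses. This shows that (1) implies (4), and it settles the global case.

Conversely, let $(\bar x,\bar y)$ be a local solution of LBP. The follower's optimal set at $\bar x$ is convex, so $\bar y$ is a response. The responses to a feasible $b$ are the solutions of

$$
y\ge0,\qquad A_2y\le b,\qquad d^Ty=d^Ty(b),\qquad c_2^Ty=c_2^Ty(b).
$$

This system has a fixed matrix and a right-hand side that is continuous in $b$. By Hoffman's error bound [10], as $x\to\bar x$ in $X$ there are responses tending to $\bar y$. Therefore $\phi(x)\le\phi(\bar x)$ near $\bar x$. ■

In particular, the KKT reformulation of RBP has no spurious local solutions, however degenerate LBP may be.

## 4 A polynomial algorithm for rational data

For rational data, we use a second construction that is not restricted to linear programs.

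**Definition 12** *A map $F:\mathbb R^m\to\mathbb R^r$ has* **height** *at most $N$, a positive integer, if $\mathbb R^m$ is covered by cones with two properties. Each cone is defined by inequalities $h^Tb\ge0$, with $h$ integer and $\|h\|_1\le N$. On each cone, $F$ is linear, with a rational matrix whose numerators and denominators have absolute value at most $N$.*

Such a map is continuous and positively homogeneous. Put $U=2^{m^2}(4N)^m$ and $K=2NU$.

We use the following result [14, Proposition 1.39]. Given a rational vector $\tilde r$ with $\|\tilde r\|\le1$, one finds in polynomial time an integer $q$ and an integer vector $p$ such that

$$
1\le q\le U,\qquad \|q\tilde r-p\|\le1/(4N). \tag{7}
$$

It follows that $\|p\|\le U$.

The next lemma applies the decomposition of [5] to a map of bounded height.

**Lemma 13** *Let $F$ have height at most $N$. For $i=1,\dots,m$, let $q_i\in\{1,\dots,U\}$ and let $p_i$ be an integer vector with $\|p_i\|\le U$. Set $r_1=b$, $v_0=0$ and*

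$$
\tau_i=\|r_i\|,\qquad r_{i+1}=q_ir_i-\tau_ip_i,\qquad v_i=Kv_{i-1}+p_i,\qquad \gamma_i=\frac{F(v_i)-KF(v_{i-1})}{q_1\cdots q_i}.
$$

*If $\|r_{i+1}\|\le\tau_i/(2N)$ for all $i$, then $F(b)=\sum_{i=1}^m\gamma_i\tau_i$.*

*Proof:* Suppose that $\tau_i>0$ and that a coordinate of $r_i$ is $0$ or $\pm\tau_i$. The same coordinate of $r_{i+1}/\tau_i$ is an integer of absolute value at most $1/2$, hence zero. So the support decreases strictly until $r_{k+1}=0$ for a first $k\le m$. This gives

$$
b=\sum_{i\le k}\frac{\tau_ip_i}{q_1\cdots q_i}. \tag{8}
$$

Take a cone of Definition 12 that contains $b$, and one of its inequalities $h^Tb\ge0$. We claim that $v_0,\dots,v_k$ satisfy it. This is clear if $h^Tp_i=0$ for all $i\le k$. Otherwise, let $j$ be the first index with $h^Tp_j\ne0$. Then

$$
0\le q_1\cdots q_j\,h^Tb=\tau_jh^Tp_j+h^Tr_{j+1},\qquad |h^Tr_{j+1}|\le\tau_j/2,
$$

so $h^Tp_j\ge1$. Thus $h^Tv_i=0$ for $i<j$, and $h^Tv_j\ge1$. By induction, $h^Tv_i\ge K-NU\ge1$ for $j<i\le k$. This proves the claim.

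Let $G$ be the matrix of $F$ on this cone. Then $F(v_i)-KF(v_{i-1})=Gp_i$ for $i\le k$. The result follows from (8), since $\tau_i=0$ for $i>k$. ■

Note that $\|v_i\|\le K^m$, and that $\gamma_i$ depends only on the pairs $(q_j,p_j)$ with $j\le i$. Let $\ell$ be the least integer with $2^\ell\ge12NU$. For a real-valued $F$, the following algorithm describes a network with a parameter $\theta\le2^{-\ell}$.

**Algorithm 1**

0. Set $r_1=b$ and $i=1$.
1. Compute $\tau_i=\|r_i\|$. For each coordinate $j$, set $\rho_0=r_{ij}+\tau_i$ and, for $k=0,\dots,\ell-1$,
$$\rho_{k+1}=2\left(\rho_k-\psi_\theta(\rho_k-\tau_i,\tau_i)\right).$$
Read these comparisons as bits $\beta_k$ stored at scale $\tau_i$. They encode $\tilde r_j=-1+\sum_k2^{-k}\beta_k$.
2. By a Boolean circuit, find $(q_i,p_i)$ satisfying (7). Compute $r_{i+1}=q_ir_i-\tau_ip_i$.
3. Move the earlier pairs $(q_j,p_j)$ to scale $\tau_i$. By a Boolean circuit, find $\gamma_i$ as a fraction. Compute $\gamma_i\tau_i$.
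4. If $i<m$, increase $i$ and go to 1. Otherwise, return $\sum_i\gamma_i\tau_i$.

**Theorem 14** *Let $F$ have height at most $N$. Suppose we are given $N$, a rational $\varepsilon\in(0,1)$, and a Boolean circuit that returns $F(v)$ for all integer vectors $v$ with $\|v\|\le K^m$. Then a rational regular representation of $F$ with $\|Q-I\|_2\le\varepsilon$ can be computed in time polynomial in $m$ and in the length of these inputs.*

*Proof:* The networks for the components of $F$ can be concatenated, so let $F$ be real-valued. We first explain how $\gamma_i\tau_i$ is computed in item 3.

Write $\gamma_i=\mu/\nu$ with integers $\mu,\nu$, where $1\le\nu\le2^k$ and $k$ is polynomially bounded. Let $s$ be the least integer with $2^s\ge8k2^k/\varepsilon$. A Boolean circuit finds $\nu'=\lceil2^s/\nu\rceil$ and bits $\beta'_j$ with

$$
\nu\nu'=2^s+\sum_{j=0}^{k-1}\beta'_j2^j .
$$

The number $u=2^s\tau_i/(\nu\nu')$ lies in $[0,\tau_i]$ and satisfies $u=\tau_i-\sum_j\beta'_j2^{j-s}u$. Lemma 5 returns it, with $\alpha_j=-2^{j-s}$, $h_j=1$ and $\eta=\varepsilon/8$. Property 4(3) then gives $\gamma_i\tau_i=2^{-s}\mu\nu'u$. All other steps of the algorithm are plain.

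Say that a comparison $\psi_\theta(t,\tau)$ *fails* if $\theta\tau<t<2\theta\tau$. Suppose that no comparison fails up to the end of iteration $i$. If $\tau_i=0$, all quantities stored at this scale vanish, and we regard the bits of item 1 as zeros. If $\tau_i>0$, we claim that

$$
0\le\rho_k\le(2+2^k\theta)\tau_i .
$$

This holds for $k=0$. If $\beta_k=1$, then $\rho_k\ge\tau_i$ and $\rho_{k+1}=2(\rho_k-\tau_i)$. If $\beta_k=0$, then $\rho_k\le(1+\theta)\tau_i$ and $\rho_{k+1}=2\rho_k$. In both cases the claim passes to $k+1$.

Since $\rho_0=\tau_i\sum_k2^{-k}\beta_k+2^{-\ell}\rho_\ell$ and $\theta\le2^{-\ell}$, we get $\|r_i/\tau_i-\tilde r\|\le3\cdot2^{-\ell}\le1/(4NU)$. With (7), this gives $\|r_{i+1}\|\le\tau_i/(2N)$. In particular the scales do not increase, as item 3 requires. By Lemma 13, a run without failures returns $F(b)$.

Consider now a run up to its first failure. Each coordinate of $r_i$, and so also $\tau_i$, equals $h^Tb$ for an integer vector $h$ with $\|h\|\le(2U)^{i-1}$. The recurrence in item 1 shows that $\rho_k-\tau_i$ has the same form, with $\|h\|\le2^{k+2}(2U)^{i-1}$.

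Let $\mathcal H$ consist of all integer vectors of norm at most $H=2^{\ell+1}(2U)^m$. This set does not depend on $\theta$. The first failure shows that $\theta$ is critical for $b$, with $\Lambda=2$. So Lemma 7 applies with $\Gamma=m\cdot m!\,H^m$, and its values of $\theta$ are smaller than $2^{-\ell}$.

All constants have polynomial length, and all Boolean circuits are constructed in polynomial time. The second part of Lemma 3 completes the proof. ■

The converse is simpler, and we obtain a characterization.

**Corollary 15** *Let $(F_k)$ be a sequence of maps between spaces of dimension polynomial in $k$. The following are equivalent:* **(1)** *$F_k$ has a rational regular representation of length polynomial in $k$.* **(2)** *$F_k$ has height at most $2^{\mathrm{poly}(k)}$, and it is evaluated at integer vectors with $\lambda$-bit entries by Boolean circuits of size polynomial in $k$ and $\lambda$.*

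*Proof:* Theorem 14 shows that (2) implies (1). Assume (1). For an index set $J$, put $\xi_J=Q_{JJ}^{-1}(Pb)_J$ and set the other entries of $\xi$ to zero. This vector solves problem (1) on the cone of all $b$ with $\xi\ge0$ and $Q\xi-Pb\ge0$. These cones cover the space, and Cramer's rule bounds the height. The circuits exist because rational convex quadratic programs can be solved exactly in polynomial time [12]. ■

**Corollary 16** *For rational data and rational $\varepsilon\in(0,1)$, a rational regular representation with $\|Q-I\|_2\le\varepsilon$ is computed in polynomial time for each of the following:* **(1)** *The response map $y(\cdot)$, under [$\mathcal E$].* **(2)** *A map of $(g,b)$ that returns the solution of $\min\{\frac12y^TDy+g^Ty:A_2y\le b,\ y\ge0\}$ whenever this program is feasible, where $D$ is a given symmetric positive definite matrix.*

*Proof:* After scaling the constraints, $A_2$ is integer.

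(1) By Lemma 2(2) and Cramer's rule, $\zeta$ has height at most $m\cdot m!\max_{i,j}|V_{ij}|^m$. It is evaluated in polynomial time by minimizing the functions in (2) one after another. Apply Theorem 14.

(2) Let $w'(b)$ be the last block of $\zeta(b)$ for $d=c_2=0$. Let $F(g,b)$ solve the quadratic program with right-hand side $b+w'(b)$. This program is always feasible, and $w'(b)=0$ if the original one is.

Its multiplier can be chosen with support on linearly independent active constraints. Fix such a set of constraints and a basis $B\in\mathcal B$. The resulting KKT equations are nonsingular. They define $F$ as a linear map on the cone where $z^B(b)\ge0$ and their solution is primal and dual feasible. These cones cover the space, so Cramer's rule gives a height of polynomial length. Evaluate $F$ by [12] and apply Theorem 14. ■

Finally, we show that the steps with feedback cannot be dispensed with.

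**Property 17** *Consider the follower*

$$
\max\Big\{y_0:\ y_0+\sum_{j=1}^k2^{j-1}y_j\le b_0,\quad y_0-y_j\le b_j\ \ (1\le j\le k),\quad y\ge0\Big\}.
$$

*Every rational network with only plain steps that returns the optimal $y_0$ for all $b\ge0$ has encoding length $\Omega(2^k)$.*

*Proof:* Take $b_0=1$ and $b_j\in\{0,1\}$. The optimum is $1/q$ with $q=1+\sum_{j:b_j=0}2^{j-1}$, and $q$ takes every value in $\{1,\dots,2^k\}$.

At an integer input, every prime in the denominator of the output divides the denominator of some coefficient of the network. So the product of these denominators is divisible by all primes up to $2^k$. By Chebyshev's estimate, its logarithm is $\Omega(2^k)$. ■

### 4.1 Numerical Example

The general constructions are large, so we illustrate Lemma 3 and Corollary 11 with a network written by hand. Consider

$$
\max\ -3x+y\quad\text{s.t.}\quad x\ge0,\quad y\text{ solves }\max\{y:\ y\le2x,\ y\le x+1,\ y\le2,\ y\ge0\}.
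$$

The response is $y=\min\{2x,2\}$, and the only local solution is $(0,0)$. At $(1,2)$ three constraints are active, and the multipliers form a triangle. With the multiplier $(0,0,1)$, complementarity confines us to the ray $y=2$, $x\ge1$, on which $(1,2)$ is optimal. So this is an equilibrium point that does not solve LBP locally.

The minimum of the three right-hand sides is $2x-e_1-2e_2$, where $e_1=(x-1)_+$ and $e_2=(x-1-e_1/2)_+$. We keep the linear term $2x$ in the output. With $\xi=(e,v)$ and $\lambda=1$, the function $\Phi$ of Lemma 3 gives the follower

$$
\min_{\xi\ge0}\ \tfrac12\xi^TQ\xi-(x-1)\left(\tfrac32\xi_1+\xi_2-\xi_3-\xi_4\right),\qquad
Q=\begin{bmatrix}5/4&1/2&0&-1/2\\1/2&1&0&0\\0&0&1&0\\-1/2&0&0&1\end{bmatrix}.
$$

The matrix $Q$ is strictly diagonally dominant, hence positive definite.

- For $x\le1$, the solution is $(1-x)(0,0,1,1)$, with multiplier $(1-x)(1,1,0,0)$.
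- For $x\ge1$, the solution is $(x-1)(1,\frac12,0,0)$, with multiplier $(x-1)(0,0,1,\frac12)$.

In both cases $2x-\xi_1-2\xi_2$ is the exact response. The multiplier is now continuous at $x=1$, so the KKT reformulation can move from this point towards $x=0$.

## 5 Concluding remarks

We have shown that a linear follower which has a response can be exchanged for a strongly regular one of polynomial size. Nonunique responses and jumping multipliers are therefore features of the way the follower is written. Since the response map itself is reproduced, the same follower can be used when $b$ depends nonlinearly on $x$.

The result does not make LBP easy. Checking local optimality [20] and finding a local solution [17] remain NP-hard. Strict complementarity is not obtained, and it must fail wherever the response has a kink. The polynomial bounds have high degree, and the matrix $C$ may have very large entries. Thus the constructions are not proposed as a numerical method.

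In Theorem 10, the size depends on $\kappa$ only through the exact solution of a basic system in Lemma 9. We do not know whether a bound polynomial in $m+n_2$ alone holds for all real matrices.
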